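# Duality gap of the M-Lagrangian hierarchy: sharp exponents for a fixed number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For integer programs in which $Z$ blocks share $n$ binary variables, level $k$ of the M-Lagrangian hierarchy dualizes the agreement of all monomials of degree at most $k$. Cifuentes, Dey and Xu showed that this improves the classical guarantees for packing and covering by a term linear in $t=k/n$, and asked whether their bounds are tight. For every fixed $Z$, we determine the true improvement up to logarithmic factors. It is $t^{1-1/Z}$ for packing with relatively complete recourse, and $\max\{t^{2/3},n^{-1/2}\}$ for covering. Adding one objective cutoff to each covering block raises the improvement to $t^{1/2}$. For packing, and for covering with the cutoff, no instance-independent family of equally many separable redundant constraints beats the monomials by more than a logarithmic factor. For general tree decompositions with bags of size at most $n$, we show that the packing guarantee $n/k$ is tight up to a logarithmic factor.

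## 1 Introduction

Consider a mixed integer program (MIP) in which $Z\ge2$ blocks hold copies of the same binary vector:

$$
\begin{aligned}
\mathrm{OPT}:=\min\ &\sum_{i\in[Z]}\langle c^{(i)},x^{(i)}\rangle+\langle d^{(i)},y^{(i)}\rangle\\
\text{s.t. }&(x^{(i)},y^{(i)})\in\mathcal X^{(i)},\ \forall i\in[Z],\\
&x^{(1)}=\dots=x^{(Z)}\in\{0,1\}^n.
\end{aligned}\tag{1}
$$

Each $\mathcal X^{(i)}$ is given by rational linear inequalities, and $y^{(i)}$ is non-negative and mixed-integer. Two-stage stochastic programs with $Z$ scenarios and a binary first stage have this form.

Let $\mathcal F$ be a finite family of real functions on $\{0,1\}^n$ that includes the coordinates. The equations $F(x^{(1)})=F(x^{(i)})$, for $F\in\mathcal F$, are valid for (1). Dualizing them gives a bound $\mathrm{DUAL}_{\mathcal F}$ whose sub-problems separate by block. When $\mathcal F$ consists of the monomials of degree at most $k$, this is level $k$ of the *M-Lagrangian hierarchy* of Cifuentes, Dey and Xu [6], and we write $\mathrm{DUAL}_k$. Level $1$ is the classical Lagrangian dual, and level $n$ is exact.

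The classical dual is within a factor $Z$ of the optimum for covering problems. It is within a factor $2-1/Z$ for packing problems with relatively complete recourse. It is proved in [6] that level $k$ lowers both factors by an amount of order $t=k/n$, and the tightness of these bounds is left open there. We call the true amount the *gain*, and ask: *how large is the gain at level $k$, and could other redundant constraints do better?*

Our contributions are the following. In (1.)–(3.), $Z$ is fixed and orders are given up to logarithmic factors. Packing problems always have relatively complete recourse.

(1.) Sharp exponents: The gain is $t^{1-1/Z}$ for packing and $\max\{t^{2/3},n^{-1/2}\}$ for covering. So the bounds of [6] are not tight for small $t$. On the other hand, for covering, level $n^{1/4}$ gains essentially no more than the classical dual; see Section 2.2.

(2.) A stronger dual for covering: One extra linear inequality per block, with no extra multipliers, raises the gain to $t^{1/2}$; see Section 2.3.

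(3.) Limits of arbitrary redundant constraints: For packing, and for covering with the extra inequality, monomials are optimal among instance-independent families of the same size; see Section 2.4.

(4.) General tree decompositions: For packing with bags of size at most $n$, the guarantee $n/k$ that follows from [6] can be improved by at most a factor $O(\log(en/k))$; see Section 3.

All proofs are in the appendix.

*Literature Survey.* Dey, Molinaro and Wang [7] proved that the factors $2-1/Z$ and $Z$ are asymptotically attained at level one. Their packing examples use affine designs, and we borrow the idea of building instances from set systems with small intersections. Angulo and Dey [3] use threshold degree to show that several specific families need exponentially many constraints to close the gap. Our lower bounds concern multiplicative gaps, and Theorem 5 applies to every family.

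Our methods come from polynomial approximation on the cube. The duality between approximation and distributions with equal low-order moments is developed in [4]. Codes and dimension counting are used in [9] to show that low-dimensional spaces cannot approximate all functions of small sensitivity, and Appendix C uses the same principle. The Chebyshev polynomial in Appendix B is the one behind Grover search [8] and the approximation of OR [10]. Lemma 5 is a direct product estimate for search, in the tradition of [1, 11], and the use of V. Markov's inequality for such estimates goes back to [1]. Sherstov [12] constructs indistinguishable pseudodistributions concentrated on disjoint families of sparse sets. We need the *members* of different families to be nearly disjoint, and obtain this by distance amplification in the spirit of [2].

*Notation.* Write $[n]=\{1,\dots,n\}$. We identify a binary vector with its support, and put $c=\sum_ic^{(i)}$ and $c(x)=\sum_jc_jx_j$. Throughout, $1\le k\le n$ and $t=k/n$. Constants in $O_Z(\cdot)$ depend only on $Z$.

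## 2 Bounds for two-stage packing and covering problems.

### 2.1 The gain of a Lagrangian dual.

In a *covering* instance, all data are non-negative and the constraints are of type $\ge$. In a *packing* instance, all data are non-negative, the constraints are of type $\le$, and we maximize. We assume $0<\mathrm{OPT}<\infty$. As in [6], packing instances satisfy the following.

**Assumption 1** (Relatively complete recourse). All the sets $\mathcal X^{(i)}$ have the same projection $D$ onto the shared variables.

Define the gains

$$
\Gamma^{\rm pack}_{\mathcal F}:=2-\frac1Z-\sup\frac{\mathrm{DUAL}_{\mathcal F}}{\mathrm{OPT}},
\qquad
\Gamma^{\rm cov}_{\mathcal F}:=Z-\sup\frac{\mathrm{OPT}}{\mathrm{DUAL}_{\mathcal F}}.
$$

The suprema range over packing and covering instances, respectively, with the given $n$ and $Z$. In this notation, [6] proves

$$
\Gamma^{\rm pack}_k\ge\frac{(Z-1)^2\,t}{Z(Z-t)},\qquad \Gamma^{\rm cov}_k\ge(Z-1)\,t. \tag{2}
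$$

### 2.2 Sharp exponents for the M-Lagrangian dual.

**Theorem 1.** *Under Assumption 1,*

$$\frac{t^{1-1/Z}}{1024}\ \le\ \Gamma_k^{\rm pack}\ \le\ O_Z\Big(\big(t\ln(e/t)\big)^{1-1/Z}\Big).$$

**Theorem 2.** *Let $\tau=\max\{t,n^{-3/4}\}$. Then*

$$\frac{\tau^{2/3}}{64}\ \le\ \Gamma_k^{\rm cov}\ \le\ O_Z\big(\tau^{2/3}\ln^{3/2}(e/\tau)\big).$$

*The upper bound is witnessed by set cover instances with one private variable per block.*

The left inequalities are proved in Appendices A and B. They improve on (2) when $t$ is below a constant depending on $Z$. The right inequalities are proved in Appendices C and D.

Here is where the exponents come from when $Z=2$. A solution of the convexified problem is a pair of random sets with equal moments up to order $k$. We round it by coupling the two sets so that they overlap, and the gain is roughly the relative overlap. If the sets have density $p$, the independent coupling gives overlap $p$.

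For packing, a polynomial of degree $k$ can sample about $k$ elements of a set. This gives overlap $t/p$, and $\max\{p,t/p\}\ge t^{1/2}$. For covering, the sampling probabilities must also remain valid on much larger sets, which are feasible and may occur with tiny probability. Each sample then costs degree $p^{-1/2}$, and $\max\{p,t/\sqrt p\}\ge t^{2/3}$. The construction in Appendix D shows that this extra cost is unavoidable, up to logarithms.

For the smallest case, [6] gives examples that do not match its bounds. The examples turn out to be extremal (Appendix E).

**Proposition 3.** *For $Z=n=2$ and $k=1$, the worst value of $\mathrm{DUAL}_1/\mathrm{OPT}$ is $5/4$ for packing under Assumption 1, and $3/4$ for covering.*

### 2.3 Covering problems with an objective cutoff.

The discussion above suggests removing the expensive sets. Solve each block once, charging it the full cost of the shared variables:

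$$v_i:=\min\{c(x)+\langle d^{(i)},y\rangle:(x,y)\in\mathcal X^{(i)}\},\qquad U:=\sum_{i\in[Z]} v_i .$$

Taking the union of the $Z$ minimizers shows that $\mathrm{OPT}\le U$. Hence adding the *cutoff* $c(x^{(i)})\le U$ to every block preserves all optimal solutions. Let $\Gamma^{\rm cut}_{\mathcal F}$ be the covering gain when the dual is formed after this step.

**Theorem 4.** $\displaystyle \frac{\sqrt t}{128Z}\ \le\ \Gamma_k^{\rm cut}\ \le\ O_Z\Big(\sqrt{t\ln(e/t)}\Big).$

For example, fix $Z$ and take $k=\lfloor n^{1/4}\rfloor$. Up to logarithms, the gain is $n^{-1/2}$ without the cutoff and $n^{-3/8}$ with it. The proof is in Appendices A and C.

### 2.4 Arbitrary redundant constraints.

**Theorem 5.** *Let $\mathcal F$ be any family of $N$ functions that includes the coordinates and is fixed before the instance. Put $\sigma=\ln(2N)/n$. Then*

$$\Gamma^{\rm pack}_{\mathcal F}=O_Z(\sigma^{1-1/Z}),\qquad \Gamma^{\rm cov}_{\mathcal F}\le\Gamma^{\rm cut}_{\mathcal F}=O_Z(\sigma^{1/2}).$$

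In particular, with $2^{o(n)}$ such constraints, the worst-case ratios still tend to $2-1/Z$ and $Z$. The proof is in Appendix C.

**Remark 1.** The framework of [6] also allows inequalities $F(x^{(i)})+F'(x^{(i')})\ge0$, where $F+F'\ge0$ on the cube. After convexification, such an inequality follows from the equations for $F$. So Theorem 5 covers inequalities too. It does not cover families generated from the instance, as in [3].

## 3 Packing problems on general tree decompositions.

On a general tree decomposition, level $k$ dualizes the monomials of degree at most $k$ in the variables common to adjacent bags. Relatively complete recourse now means that every feasible point of a block extends to a feasible point of the whole problem.

For such packing problems, [6] proves $\mathrm{DUAL}_k\le\eta_k\cdot\mathrm{OPT}$. Here $\eta_k$ is the least weight of a fractional cover of the variables by "good" sets, and every set that meets each bag in at most $k$ variables is good. If the bags have size at most $n$, we can color the variables with $n$ colors so that no bag repeats a color. Any $k$ color classes form a good set, so $\eta_k\le n/k$. This guarantee is nearly the best possible in terms of $n$ and $k$.

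**Theorem 6.** *For all $1\le k\le n$, there is a packing instance and a tree decomposition, with relatively complete recourse and bags of size at most $n$, such that*

$$\frac{\mathrm{DUAL}_k}{\mathrm{OPT}}\ge\frac{n}{8k\log_2(en/k)}.$$

The proof is in Appendix F.

## 4 Concluding remarks

For a fixed number of blocks, the exponent of the gain is now known for both problem classes. We have not determined the logarithmic factors or the dependence on $Z$. Our estimates also do not describe how the gap vanishes as $k/n\to1$. The examples can have exponentially many local constraints, and the tree in Theorem 6 has exponentially many nodes, so compact instances may behave better. Finally, Theorem 4 is a worst-case statement, and it would be useful to test the cutoff computationally.

# Appendix

Let $g_i(x)\ge0$ be the optimal value of $\langle d^{(i)},y\rangle$ subject to $(x,y)\in\mathcal X^{(i)}$. For covering, $g_i(x)=\infty$ if no such $y$ exists. For packing, $g_i$ is defined and finite on the down-closed set $D$. In both cases $g_i$ is non-increasing, and (1) optimizes $c(x)+\sum_ig_i(x)$.

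Consider distributions $\mu_1,\dots,\mu_Z$, where $\mu_i$ is supported on the sets feasible for block $i$. Call them *consistent* if each $F\in\mathcal F$ has the same mean under all of them. Then $p_j:=\mathbb E_{\mu_i}x_j$ does not depend on $i$. Put

$$C=\sum_jc_jp_j,\qquad C_J=\sum_{j\in J}c_jp_j,\qquad G_i=\mathbb E_{\mu_i}g_i,\qquad G=\sum_iG_i.$$

By linear programming duality, $\mathrm{DUAL}_{\mathcal F}$ is the optimum of $C+G$ over consistent distributions. This is the primal characterization used in [6].

We use one tail bound. If $Y$ is binomial with mean at most $\beta$, then

$$\Pr(Y\ge3\beta)\le e^{(e-1)\beta-3\beta}\le e^{-\beta}.\tag{3}$$

## A Proof of the left inequalities in Theorem 1 and Theorem 4

In Appendices A and B, $\mu_1,\dots,\mu_Z$ are optimal at level $k$. A *coupling* is a random tuple $(X_1,\dots,X_Z)$ with $X_i\sim\mu_i$.

**Lemma 1.** *Every coupling satisfies the following.*

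*(a) For packing, scaled so that $\mathrm{OPT}=1$, we have $\mathrm{DUAL}_k\le1+C$ and*

$$\mathrm{DUAL}_k\le2-\tfrac1Z-\tfrac12W,\qquad\text{where } W=\mathbb E\,c(X_1\cap\dots\cap X_Z).$$

*(b) For covering, with or without the cutoff, scaled so that $\mathrm{DUAL}_k=1$, we have*

$$\Delta:=Z-\mathrm{OPT}\ \ge\ G+\mathbb E\,c(X_1\cap X_2).$$

*Proof.* (a) The intersection of the $X_i$ is feasible and each $g_i$ is non-increasing, so $W+G\le1$. This gives the first claim. By Assumption 1, each $X_i$ is feasible for all blocks, so $C+G_i\le1$. Averaging over $i$ gives $C\le1-G/Z$. Hence $C+G\le1+(1-1/Z)(1-W)$, which gives the second claim.

(b) The union of the $X_i$ is feasible for the original problem. Hence $\mathrm{OPT}\le ZC-\mathbb E\,c(X_1\cap X_2)+G$. Substitute $C=1-G$. ∎

A *sampler of degree $k$* assigns to each set $x$ in its domain a random subset $S\subseteq x$, such that the probability of each outcome is a polynomial in $x$ of degree at most $k$. A mixture of such samplers has degree $k$. Taking the union of independent runs adds the degrees.

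**Lemma 2.** *Suppose the domain of a sampler of degree $k$ contains the supports of all the $\mu_i$. Let $S$ be its output on $X_1\sim\mu_1$. Then there is a coupling with $S\subseteq X_1\cap\dots\cap X_Z$.*

*Proof.* By consistency, the output has the same law under every $\mu_i$. Draw $S$ from this law, and then draw each $X_i$ from its conditional law given the output $S$. ∎

**Lemma 3.** *Suppose $c(x)\le V$ on the supports of all the $\mu_i$, where $V>0$. Let $\pi>0$ and $J=\{j:p_j\le\pi\}$. Then some coupling has*

$$\mathbb E\,c(X_1\cap\dots\cap X_Z)\ge\frac{C_J}4\min\Big\{1,\frac{tC_J}{2\pi V}\Big\}.$$

*Proof.* Choose element $j$ with probability $c_jx_j/V$, and choose nothing with the remaining probability. The union $S$ of $k$ independent choices is a sampler of degree $k$ on $\{x:c(x)\le V\}$. It satisfies

$$\Pr(j\in S)=p_j\big(1-(1-c_j/V)^k\big)\ge\tfrac12p_j\min\{1,kc_j/V\}.$$

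The indices $j\in J$ with $c_j<C_J/(2\pi n)$ contribute at most $C_J/2$ to $C_J$. Sum $c_j\Pr(j\in S)$ over the other indices in $J$, and apply Lemma 2. ∎

**Proof for Theorem 1.** Scale so that $\mathrm{OPT}=1$. If $C<1/4$, then $\mathrm{DUAL}_k\le5/4\le2-1/Z-1/4$, and we are done. Otherwise take $\pi=t^{1/Z}$, and let $J$ be as in Lemma 3.

If $C-C_J\ge1/8$, the independent coupling has $W=\sum_jc_jp_j^Z\ge t^{1-1/Z}/8$. If not, then $C_J\ge1/8$. Since $c(x)\le1$ on $D$, Lemma 3 gives a coupling with $W\ge t^{1-1/Z}/512$. Lemma 1(a) finishes both cases. ∎

**Proof for Theorem 4.** Scale so that $\mathrm{DUAL}_k=1$. Then $v_i\le C+G_i\le1$, so $U\le Z$. If $G\ge1/2$, then $\Delta\ge1/2$. Otherwise $C\ge1/2$, and we take $\pi=\sqrt t$.

If $C-C_J\ge1/4$, the independent coupling gives $\Delta\ge\sqrt t/4$. If not, then $C_J\ge1/4$, and Lemma 3 with $V=Z$ gives $\Delta\ge\sqrt t/(128Z)$. ∎

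## B Proof of the left inequality in Theorem 2

Scale so that $\mathrm{DUAL}_k=1$, and let $\Delta=Z-\mathrm{OPT}$. Lemma 1(b), applied to the independent coupling, gives

$$C\ge1-\Delta,\qquad \sum_jc_jp_j^2\le\Delta.\tag{4}$$

Since $v_i\le1$ and $\sum_iv_i\ge Z-\Delta$, each $v_i$ is at least $1-\Delta$. So $c+g_i-(1-\Delta)$ is a non-negative function. It dominates $c-1$, and its mean under $\mu_i$ is at most $\Delta$. Therefore

$$\mathbb E\max\{c(X_i)-1,0\}\le\Delta.\tag{5}$$

As $\tau^{2/3}=\max\{n^{-1/2},t^{2/3}\}$, and the first term is the larger when $k<n^{1/4}$, the following two steps suffice.

**Step 1: $\Delta\ge n^{-1/2}/6$ for every $k$.** For $i\in\{1,2\}$, put

$$p_{ij}=\mathbb E_{\mu_i}\frac{x_j}{\max\{1,c(x)\}},\qquad \tilde p_j=\min\{p_{1j},p_{2j}\}\le p_j.$$

By (5), $\sum_jc_j(p_j-p_{ij})\le\Delta$ for each $i$. Hence $\sum_jc_j\tilde p_j\ge C-2\Delta\ge1-3\Delta$.

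Given $X_i=x$, assign the label $j$ with probability $c_jx_j/\max\{1,c(x)\}$, and a blank label otherwise. A maximal coupling of the two labels makes both equal to $j$ with probability $c_j\tilde p_j$. Draw $X_1$ and $X_2$ conditionally on their labels. Lemma 1(b) then gives $\Delta\ge\sum_jc_j^2\tilde p_j$.

Suppose $\Delta\le1/6$, since otherwise we are done. By (4), Cauchy–Schwarz and convexity,

$$\Delta\ge\Big(\sum_jc_j^2\tilde p_j\Big)^{1/2}\Big(\sum_jc_j\tilde p_j^2\Big)^{1/2}\ge\sum_j(c_j\tilde p_j)^{3/2}\ge\frac{(1-3\Delta)^{3/2}}{\sqrt n}\ge\frac1{3\sqrt n}.$$

**Step 2: $\Delta\ge t^{2/3}/64$ if $k\ge n^{1/4}$.** Let $a=\lfloor t^{-1/3}\rfloor$, so that $1\le a\le k$ and $ka\le n$. Put $\pi=1/(8a^2)\ge t^{2/3}/8$ and $J=\{j:p_j\le\pi\}$.

Let $T_a$ be the Chebyshev polynomial of degree $a$. Define a polynomial $Q$ of degree $a-1$ by

$$wQ(w)=\tfrac12\big(1-T_a(1-2w/a^2)\big).$$

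For $w\in[0,a^2]$, the right side equals $\sin^2(a\arcsin(\sqrt w/a))$ and so lies in $[0,1]$. Moreover, $1\le a\arcsin(1/a)\le\arcsin1$, so $Q(1)\ge\sin^21>1/2$.

Choose $\lfloor k/a\rfloor$ disjoint groups $B\subseteq[n]$ of size $a^2$, uniformly at random. In each group, independently, let $w=|x\cap B\cap J|$. Select $j\in B\cap J$ with probability $x_jQ(w)$, and select nothing with probability $1-wQ(w)$. The selected elements form a sampler $S$ of degree $k$ on the whole cube.

Call $x$ *sparse* if $|x\cap J|\le n/(2a^2)$. Fix a sparse $x$ and $j\in x\cap J$. The element $j$ lies in some group with probability at least $ta/2$. Given this, any other element lies in the same group with probability at most $a^2/n$. So that group has $w=1$ with probability at least $1/2$. Thus

$$\Pr(j\in S\mid x)\ge ta/8\ge t^{2/3}/16.$$

Let $H$ be the event that $X_1$ is not sparse. Since $\mathbb E|X_1\cap J|\le\pi n$, we have $\Pr(H)\le1/4$. By (5), $\mathbb E[c(X_1)\mathbf 1_H]\le1/4+\Delta$. Lemmas 1(b) and 2 now give

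$$\Delta\ge\frac{t^{2/3}}{16}\Big(C_J-\frac14-\Delta\Big).$$

By (4), $C_J\ge1-\Delta-\Delta/\pi$. If $\Delta<t^{2/3}/64$, the bracket is at least $1-\frac1{32}-\frac18-\frac14>\frac12$. Then $\Delta>t^{2/3}/32$, a contradiction. ∎

## C Proof of Theorem 5 and the right inequalities in Theorem 1 and Theorem 4

### C.1 Instances from set systems.

Let $A_1,\dots,A_Z$ be non-empty families of $m$-element subsets of $[n]$. In both instances below, $c$ is the all-ones vector and block $i$ has one private variable $y_i$.

*The covering instance.* The variable $y_i$ is a non-negative integer of cost $Zm$. For every $H\subseteq[n]$ that meets all members of $A_i$, impose

$$y_i+\sum_{j\in H}x_j\ge1.$$

Then $g_i(x)=0$ if $x$ contains a member of $A_i$, and $g_i(x)=Zm$ otherwise. If members of different families share at most $\theta m$ elements, inclusion–exclusion gives

$$\mathrm{OPT}\ge m\big(Z-Z^2\theta/2\big).\tag{6}$$

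Here $U=Zm$, so the members of $A_i$ survive the cutoff.

*The packing instance.* The variable $y_i$ is binary, with profit $\gamma=m/(Z-1)$. Impose $\sum_jx_j\le m$. For every $H\subseteq[n]$ contained in no member of $A_i$, impose

$$y_i+\sum_{j\in H}x_j\le|H|.$$

Assumption 1 holds with $D=\{x:|x|\le m\}$. We have $g_i(x)=\gamma$ if $x$ is contained in a member of $A_i$, and $g_i(x)=0$ otherwise.

### C.2 Consistent distributions on nearly disjoint sets.

**Lemma 4.** *Let $s\in\{2,Z\}$, and let $q\ge2$ be an integer with $n\ge2sq^s\ln(4ZN)$. Put $m=\lfloor n/q\rfloor$. There are families $A_1,\dots,A_Z$ of $m$-element sets such that:*

1. *two members of different families share at most $3m/q$ elements;*
2. *$s$ members of $s$ different families have at most $3m/q^{s-1}$ common elements;*
3. *there are distributions $\mu_i$ on $A_i$ that give the same mean to each $F\in\mathcal F$.*

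*Proof.* Fix $m$ disjoint groups of size $q$ in $[n]$. Draw $M=2ZN$ independent sets, each with one uniformly random element from every group. The intersection size of any $\ell$ of these sets is binomial with mean $m/q^{\ell-1}$. For $\ell\in\{2,s\}$, this mean is at least $s\ln(2M)$. By (3), some pair or $s$-tuple violates its bound with probability at most $2M^s(2M)^{-s}<1$. Fix an outcome with no violation.

Tverberg's theorem [13] states that any list of at least $(Z-1)(N+1)+1$ points in $\mathbb R^N$ can be split into $Z$ parts whose convex hulls have a common point. Apply it to the $M$ vectors $(F(x))_{F\in\mathcal F}$. The parts give the $A_i$, and the convex coefficients give the $\mu_i$. ∎

**Proof of Theorem 5.** Take $s=Z$ for packing and $s=2$ for covering, and let

$$q=\Big\lfloor\big(n/(2s\ln(4ZN))\big)^{1/s}\Big\rfloor.$$

If $q<3Z$, then $\sigma$ is bounded below in terms of $Z$, and the claim holds because gains are at most $Z$. Otherwise $1/q=O_Z(\sigma^{1/s})$, and we use the families from Lemma 4.

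For covering, $\mathrm{DUAL}_{\mathcal F}\le m$ even with the cutoff. So (6) gives $\Gamma^{\rm cut}_{\mathcal F}\le3Z^2/(2q)$. The cutoff can only strengthen the dual, so $\Gamma^{\rm cov}_{\mathcal F}\le\Gamma^{\rm cut}_{\mathcal F}$.

For packing, $\mathrm{DUAL}_{\mathcal F}\ge m+Z\gamma=(2Z-1)\gamma$. Consider a feasible solution in which exactly $\ell$ of the $y_i$ equal one.

- If $\ell\le1$, its value is at most $m+\gamma=Z\gamma$.
- If $2\le\ell<Z$, its value is at most $3m/q+(Z-1)\gamma\le Z\gamma$.
- If $\ell=Z$, its value is at most $3mq^{1-Z}+Z\gamma\le Z\gamma(1+3q^{1-Z})$.

Hence $\Gamma^{\rm pack}_{\mathcal F}\le6q^{1-Z}$. ∎

At level $k$ we have $N\le(en/k)^k$, so $\sigma\le2t\ln(e/t)$. This gives the right inequalities in Theorems 1 and 4.

## D Proof of the right inequality in Theorem 2

The left inequality in Theorem 4 shows that, in general, the distributions we need must put some mass on expensive sets. We build them in three steps. First we find distributions on words of length $r$, over an alphabet of size $q$, that *bounded* polynomials of degree about $r\sqrt q$ can barely distinguish. Then we encode the words as nearly disjoint sets, with no loss in the degree. Finally we add a tiny mass on arbitrary sets to make the moments agree exactly.

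Let $q$ be a power of two, sufficiently large in terms of $Z$. Let $r$ be an integer with

$$r\ge3\log_2q,\qquad k\le2^{-16}r\sqrt q.\tag{7}$$

Encode a word $u$ over $\mathbb F_q$ as the set $E(u)=\{(\ell,u_\ell)\}_\ell$. Call a multilinear polynomial a *test* if it has degree at most $k$ and absolute value at most $1$ on the whole Boolean cube. It then has the same bound on the solid cube. Fix $\chi:\mathbb F_q\to\mathbb F_2$ taking each value $q/2$ times, and apply it to words coordinatewise.

### D.1 Words that tests cannot distinguish.

**Lemma 5.** *Let $P$ be a test on $\{0,1\}^{[r]\times\mathbb F_q}$, and let $I\subseteq[r]$ have size $s\ge1$. For uniform $u\in\mathbb F_q^r$,*

$$\Big|\mathbb E\Big[P(E(u))\prod_{\ell\in I}(-1)^{\chi(u_\ell)}\Big]\Big|\le\Big(\frac{2ek}{s\sqrt q}\Big)^{2s}.$$

*Proof.* V. Markov's inequality [5] states that a real polynomial $f$ of degree at most $k$, with $|f|\le1$ on $[-1,1]$, satisfies

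$$|f^{(s)}|\le\prod_{j=0}^{s-1}\frac{k^2-j^2}{2j+1}\quad\text{on }[-1,1],\text{ for }s\le k.$$

After rescaling, if $|f|\le1$ on $[0,1]$, then the coefficient of $z^s$ in $f(z)$ has absolute value at most

$$(2k)^{2s}/(2s)!\le(ek/s)^{2s}.\tag{8}$$

This bound is trivial for $s>k$.

Condition on the $u_\ell$ with $\ell\notin I$, and substitute the corresponding values into $P$. For $w\in\mathbb F_q^I$, let $\widehat P(w)$ be the coefficient of $\prod_{\ell\in I}x_{\ell,w_\ell}$ in the resulting polynomial. A monomial that uses some index $\ell$ twice vanishes at $E(u)$. A monomial that misses some $\ell\in I$ contributes zero to the expectation. So the conditional expectation equals

$$q^{-s}\sum_{b\in\mathbb F_2^I}(-1)^{|b|}\beta_b,\qquad\text{where }\beta_b=\sum_{w:\chi(w)=b}\widehat P(w).$$

Fix $b$. Substitute $x_{\ell,\alpha}=z_\ell$ if $\chi(\alpha)=b_\ell$, and $x_{\ell,\alpha}=0$ otherwise. This gives a polynomial $R(z)$ of degree at most $k$, bounded by $1$ on $[0,1]^I$. Its coefficient of $\prod_\ell z_\ell$ is $\beta_b$.

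Let $R_s$ be the homogeneous part of $R$ of degree $s$. The only monomial of degree $s$ that uses all $s$ variables is $\prod_\ell z_\ell$. Inclusion–exclusion therefore gives

$$\beta_b=\sum_{K\subseteq I}(-1)^{s-|K|}R_s(\mathbf 1_K).$$

Each $R_s(\mathbf 1_K)$ is the coefficient of $z^s$ in the univariate polynomial $R(z\mathbf 1_K)$. By (8), $|\beta_b|\le2^s(ek/s)^{2s}$. Summing over the $2^s$ values of $b$ proves the lemma. ∎

**Lemma 6.** *There are non-empty sets $B_1,\dots,B_Z\subseteq B_0:=\mathbb F_q^r$ such that words from $B_i$ and $B_{i'}$, for $1\le i<i'\le Z$, differ in more than $r/10$ positions. Moreover, every test $P$ satisfies*

$$\big|\mathbb E_{u\in B_i}P(E(u))-\mathbb E_{u\in B_0}P(E(u))\big|\le2^{-r},$$

*where both expectations are uniform.*

*Proof.* Let $\mathcal L\subseteq\mathbb F_2^r$ be spanned by $\lfloor r/2\rfloor$ independent uniform vectors. Let $b_1,\dots,b_Z$ be further independent uniform vectors. At most $2^{0.47r}$ binary vectors have weight at most $r/10$.

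A fixed nonzero vector lies in $\mathcal L^\perp$ with probability at most $2^{1-r/2}$. For $i\ne i'$, a fixed vector lies in $\mathcal L+b_i+b_{i'}$ with probability at most $2^{-r/2}$. For large $q$, (7) gives $(2+Z^2)2^{-0.03r}<1$. So we can fix a choice in which every nonzero vector of $\mathcal L^\perp$ has weight above $r/10$, and the cosets $\mathcal L+b_i$ are at pairwise distance above $r/10$.

Put $B_i=\{u:\chi(u)\in\mathcal L+b_i\}$. These sets have the required distances. The uniform distribution on $B_i$ has density

$$\sum_{\xi\in\mathcal L^\perp}(-1)^{\langle\xi,\chi(u)+b_i\rangle}$$

with respect to the uniform distribution on $B_0$. The term $\xi=0$ gives the expectation over $B_0$. By Lemma 5 and (7), each other term contributes at most $(20e\cdot2^{-16})^{2|\xi|}\le2^{-20|\xi|}\le2^{-2r}$. There are at most $2^r$ terms. ∎

### D.2 Amplifying the distance.

Put $h=\lceil10\ln q\rceil$ and $m=q\lceil rh\ln q\rceil$. For large $q$ we have $h\le q$ and $mq\le12rq^2\ln^2q$.

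**Lemma 7.** *There are distributions $\nu_0,\nu_1,\dots,\nu_Z$ on $m$-element subsets of $[m]\times\mathbb F_q$ such that:*

1. *for $1\le i<i'\le Z$, sets in the supports of $\nu_i$ and $\nu_{i'}$ share at most $9m/q$ elements;*
2. *every test $P$ satisfies $|\mathbb E_{\nu_i}P-\mathbb E_{\nu_0}P|\le q^{-2}$ for all $i$.*

*Proof.* For each $j\in[m]$ and $a\in[h]$, choose $\ell(j,a)\in[r]$ and $\lambda_{j,a}\in\mathbb F_q\setminus\{0\}$, all uniformly and independently. Define a linear map $\Phi:(\mathbb F_q^r)^h\to\mathbb F_q^m$ by

$$\Phi(u^1,\dots,u^h)_j=\sum_{a=1}^h\lambda_{j,a}\,u^a_{\ell(j,a)}.$$

Fix $w=(w^1,\dots,w^h)$ in which every $w^a$ has more than $r/10$ nonzero entries. Coordinate $j$ reads only zero entries with probability at most $0.9^h\le1/q$. If it reads a nonzero entry, the sum vanishes with probability at most $1/(q-1)$. So the number of zeros of $\Phi(w)$ is binomial with mean at most $3m/q$.

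By (3), this number reaches $9m/q$ with probability at most $e^{-3m/q}\le q^{-3rh}$. There are at most $q^{rh}$ choices of $w$. We can therefore fix $\Phi$ so that every such $\Phi(w)$ has at most $9m/q$ zeros.

For $0\le i\le Z$, let $\nu_i$ be the law of $E(\Phi(u^1,\dots,u^h))$, where the $u^a$ are independent and uniform in $B_i$. Property 1 follows from Lemma 6 and the linearity of $\Phi$.

For property 2, change the laws of $u^1,\dots,u^h$ from $B_i$ to $B_0$ one at a time. At step $a$, condition on all words other than $u^a$. Then

$$\Phi(u^1,\dots,u^h)_j=\lambda_{j,a}u^a_{\ell(j,a)}+\kappa_j$$

for constants $\kappa_j\in\mathbb F_q$. Hence coordinate $(j,\alpha)$ of the output set equals coordinate

$$\big(\ell(j,a),\ \lambda_{j,a}^{-1}(\alpha-\kappa_j)\big)$$

of $E(u^a)$. So each output coordinate is a copy of a single input coordinate. Making this substitution in $P$ and multilinearizing gives a test on $\{0,1\}^{[r]\times\mathbb F_q}$.

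By Lemma 6, each step changes the expectation by at most $2^{-r}$. The total change is at most $h2^{-r}\le q^{-2}$. ∎

### D.3 Exact consistency and the final instance.

**Proposition 7.** *Let $q$ be a power of two, sufficiently large in terms of $Z$. Suppose that (7) holds and $n\ge12rq^2\ln^2q$. Then $\Gamma_k^{\rm cov}\le7Z^2/q$.*

*Proof.* Identify $[m]\times\mathbb F_q$ with a subset of $[n]$. All measures below live on subsets of these $mq$ coordinates. Let $A_i$ be the support of $\nu_i$, and form the covering instance of Section C.1. Every set $x$ is feasible for each of its blocks.

Equip the polynomials of degree at most $k$ with the supremum norm on the cube. By Lemma 7, the functional $P\mapsto\mathbb E_{\nu_i}P-\mathbb E_{\nu_0}P$ has norm at most $q^{-2}$. By the Hahn–Banach theorem, it is represented by a signed measure $\zeta_i$ on the cube with $\|\zeta_i\|_1\le q^{-2}$. Put

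$$\zeta=\sum_{i\in[Z]}|\zeta_i|,\qquad \mu_i=\frac{\nu_i-\zeta_i+\zeta}{1+\|\zeta\|_1}.$$

Each $\mu_i$ is non-negative. Its moments of order at most $k$, including its total mass, equal those of $(\nu_0+\zeta)/(1+\|\zeta\|_1)$. So the $\mu_i$ are consistent probability distributions.

Since $\zeta\ge\zeta_i$, the mass of $\mu_i$ outside $A_i$ is at most $Z/q^2$. On that part, $|x|\le mq$ and $g_i(x)\le Zm$. For $q\ge Z^2$, it follows that

$$\mathrm{DUAL}_k\le m+\frac Z{q^2}\,mq+Z\cdot\frac Z{q^2}\cdot Zm\le m\Big(1+\frac{2Z}q\Big).$$

By (6), $\mathrm{OPT}\ge m(Z-9Z^2/(2q))$. Hence $\mathrm{OPT}/\mathrm{DUAL}_k\ge Z-7Z^2/q$. ∎

**Proof for Theorem 2.** Put $L=\ln(e/\tau)$ and $q_*=2^{-14}\tau^{-2/3}L^{-3/2}$. If $q_*$ is below a constant depending on $Z$, the claim follows from $\Gamma_k^{\rm cov}\le Z$. Otherwise choose a power of two $q\in(q_*/2,q_*]$, and let

$$r=\big\lceil2^{16}\tau n/\sqrt q+3\log_2q\big\rceil.$$

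Since $k\le\tau n$, condition (7) holds. Also $\ln q\le L$, so $r\le2^{16}\tau n/\sqrt q+6L$. Using $\tau^{-4/3}\le n$, we get

$$12rq^2\ln^2q\le2^{20}\tau nq^{3/2}L^2+72q^2L^3\le\frac n2+72\cdot2^{-28}\,\tau^{-4/3}\le n.$$

Proposition 7 gives $\Gamma_k^{\rm cov}\le14Z^2/q_*=O_Z(\tau^{2/3}L^{3/2})$. ∎

## E Proof of Proposition 3

Examples attaining the two ratios appear in [6], so only the bounds need proof. Two distributions on $\{0,1\}^2$ with equal means differ by a multiple of $\delta_{00}+\delta_{11}-\delta_{01}-\delta_{10}$. Their common part is a mixture of feasible solutions of (1), so its value per unit mass is no better than $\mathrm{OPT}$. By linearity and symmetry, it suffices to bound $C+G$ when $\mu_1$ is uniform on $\{00,11\}$ and $\mu_2$ is uniform on $\{01,10\}$. In that case $c(11)=2C$ and

$$C+G=C+\tfrac12g_1(00)+\tfrac12g_1(11)+G_2.$$

For covering, the solutions $x=11$ and $x\sim\mu_2$ give

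$$\mathrm{OPT}\le2C+g_1(11)+G_2,\qquad \mathrm{OPT}\le C+g_1(00)+G_2.$$

Adding these with weights $\frac14$ and $\frac12$ gives $\frac34\mathrm{OPT}\le C+G$.

For packing, the solutions $x=00$, $x=11$ and $x\sim\mu_2$ give

$$\mathrm{OPT}\ge g_1(00)+G_2,\qquad\mathrm{OPT}\ge2C,\qquad\mathrm{OPT}\ge C+g_1(11)+G_2.$$

Adding these with weights $\frac12,\frac14,\frac12$ gives $\frac54\mathrm{OPT}\ge C+G$. ∎

## F Proof of Theorem 6

Choose $a_1,\dots,a_n\in\mathbb F_2^R$ such that any $k$ of them are linearly independent. A greedy choice works once $2^R>\sum_{j<k}\binom nj$. So we may take $R\le1+k\log_2(en/k)$.

*The instance.* The tree consists of the binary strings $s$ of length at most $n-1$, each joined to its one-bit extensions. Node $s$ has a binary variable $x_s$ of profit $2^{-|s|}$, where $|s|$ is the length of $s$. Its bag holds the variables of all prefixes of $s$, including $s$ itself.

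For $j\in[|s|]$, write $x_{s,j}$ for the variable of the prefix of length $j-1$. Whenever $H\subseteq[|s|]$ is such that the system $\langle a_j,u\rangle=s_j$, $j\in H$, has no solution $u\in\mathbb F_2^R$, impose

$$x_s+\sum_{j\in H}x_{s,j}\le|H|.$$

Block $s$ contains the constraints of all prefixes of $s$. The constraints of a node hold whenever its own variable is zero. So a feasible point of a block extends by zeros, and relatively complete recourse holds.

*The dual value.* In block $s$, draw $u$ uniformly. Set $x_{s,j}=1$ exactly when $\langle a_j,u\rangle=s_j$, and let $x_s$ be an independent fair bit. This point is feasible, because $u$ solves all the equations with $x_{s,j}=1$. Any $k$ or fewer variables of the bag are independent fair bits, so adjacent blocks agree on all monomials of degree at most $k$. Each of the $n$ levels of the tree has total profit $1$. Thus $\mathrm{DUAL}_k\ge n/2$.

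*The optimal value.* Fix a feasible solution, and reveal independent fair bits $s_1,\dots,s_n$ in order. The profit of the solution is the expected number of ones on the resulting path. Whenever the variable at the prefix of length $j-1$ equals one, record the equation $\langle a_j,u\rangle=s_j$. By feasibility, a one can occur only while the previously recorded system is solvable.

At most $R$ recorded equations have a vector $a_j$ outside the span of the earlier recorded vectors. Each other recorded equation makes the system unsolvable with conditional probability $1/2$, because $s_j$ is a fresh bit. The expected number of these other equations is at most $2$. Therefore $\mathrm{OPT}\le R+2$, and

$$\frac{\mathrm{DUAL}_k}{\mathrm{OPT}}\ge\frac n{2R+4}\ge\frac n{8k\log_2(en/k)}.\qquad∎$$
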